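# Depth doubles the rate: exact expression rates of neural networks and polynomial chaos for a parametric diffusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast sparse polynomials, shallow networks and deep networks approximate a linear quantity of interest of a standard model in uncertainty quantification. The model is the diffusion equation on a cube of any dimension, with smooth compatible data and a cosine expansion of the coefficient whose $j$th amplitude is of order $j^{-\alpha}$, $\alpha>1$. With $s=\alpha-1/2$, the best uniform error is $N^{-s+o(1)}$ for $N$-term generalized polynomial chaos (gpc), $N^{-3s/2+o(1)}$ for networks of size $N$ with one hidden layer, and $N^{-2s+o(1)}$ for deep networks of size $N$. Size counts units and nonzero weights. The rate known from the emulation of gpc expansions is $s-1/2$.

The shallow exponent is attained by tanh networks, and no activation of polynomial growth exceeds it with quasi-polynomially bounded weights. A strict gap between shallow and deep networks remains for arbitrary activations and weights. A fixed number of hidden layers, three if $\alpha\ge3/2$, attains the exponent $2s$. The separations extend to arbitrary Lipschitz domains when the fluctuations are supported in the interior.

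**Key words:** Generalized polynomial chaos, Deep networks, Depth separation, Lower bounds, Uncertainty quantification

**Subject Classification:** 41A25, 41A46, 68T07, 35J25

## 1 Introduction

Deep neural networks (DNNs for short) are widely used as surrogates for response surfaces of parametric PDEs, where they compete with sparse gpc expansions. The basic approximation result is due to Schwab and Zech [19]. For $(\boldsymbol b,\varepsilon)$-holomorphic maps with $\boldsymbol b\in\ell^p$, ReLU networks converge uniformly at the rate $1/p-1$ in their size, up to logarithms. These networks emulate a truncated gpc expansion. The result therefore leaves open whether networks are better than the polynomials they imitate, and whether their depth is of any use. A worst-case analysis over holomorphic maps cannot show such an advantage: the linear function $\sum_jj^{-\alpha}y_j$ already limits every network to the rate $\alpha-1$. The question has to be asked about the response surface of an actual equation.

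In this paper we answer it for the model problem of [19, Ex. 2.2 and Cor. 4.1] with a cosine expansion, in the norm and with the notion of size used there. Let the amplitudes decay like $j^{-\alpha}$ and put $s=\alpha-1/2$. Thm. 2.1 gives the last three rows of the following table, each with matching upper and lower bounds.

| Method | Rate | For $\alpha=2$ |
|---|---|---|
| DNN emulation of gpc [19] | any rate below $s-1/2$ | below $1$ |
| Best $N$-term gpc | $s$ | $3/2$ |
| One hidden layer, moderate weights | $3s/2$ | $9/4$ |
| Deep networks | $2s$ | $3$ |

Thus deep networks reach a given accuracy with essentially the square root of the number of coefficients that any gpc expansion needs. Half of the gain in the exponent is due to depth.

### 1.1 Earlier results on expression rates

The gpc rates $1/p-1$ in the uniform norm and $1/p-1/2$ in mean square go back to Cohen, DeVore and Schwab [6], see also [5]. Refinements for locally supported expansions, with examples of sharpness, are in [3], and lower bounds for classes of holomorphic maps are in [1]. Sparse and low-rank formats for the full solution are compared in [2]. The emulation argument of [19] has been extended to holomorphic operators [12]; we refer to [18] for a recent survey.

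A second line of work lets the network carry out a numerical solver, based on reduced bases [15], multigrid [11] or a Fourier–Galerkin iteration [14]. Our deep ReLU construction is of this kind and is closest to [14]. The study [21] compares neural and polynomial surrogates numerically, and notes that the bound of [14] is typically better than the one derived from holomorphy. That is a comparison of upper bounds. It does not limit the best polynomial or the best shallow network.

Depth separations are known for specially constructed targets [10, 23], for monomials [17], and for ReLU networks because they are piecewise linear [22]. Function classes on which networks beat all dictionaries with a lower Riesz bound are constructed in [9]. We know of no earlier determination of the polynomial, shallow and deep exponents for the response surface of a PDE.

### 1.2 Scope and methods

The three exponents are the values of $ks/(k-1)$ at $k=2$, $k=3$ and $k=\infty$. Heuristically, the reason is as follows. Consider $n$ parameters with frequencies of comparable size. The Taylor term of order $k$ in these parameters has about $n^{k-1}$ significant monomials, because the frequencies must add up to zero. Omitting a fixed share of them causes a uniform error of about $n^{-ks}$. Polynomials pay for every monomial of every order. Shallow networks pay $n^2$ weights for the cubic term. Deep networks pay only for reading the $n$ parameters in the quadratic term.

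Two arguments carry most of the proof. The first is a signed measure, built from the weights of a given shallow network, which annihilates each of its units but detects the cubic term (Prop. 4.4). Counting connections through ranks of partial derivatives is an idea from arithmetic circuit complexity, see [20]; we need a version that gives the sharp uniform error. The second is a decomposition of the whole Taylor series into few pieces of explicit size and cost (Prop. 5.3). It uses the expansion of symbols into Fourier series of Coifman and Meyer [7], and is combined with Maurey's sampling argument [16, 4] and the fast Fourier transform (FFT) [8].

### 1.3 Notation

For $\xi\in\mathbb R^d$, $|\xi|$ is the maximum norm and $\langle\xi\rangle=1+|\xi|$. The Euclidean norm is $|\cdot|_2$. Matrices and operators carry the Hilbert space operator norm $\|\cdot\|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ we use the normalized measure, with scalar product $(\cdot,\cdot)$. For a polynomial $\Psi$, $\|\Psi\|_1$ is the sum of the moduli of its monomial coefficients. Positive constants $c,C$ may change from line to line and may depend on the data, but not on $N$ or $\boldsymbol y$. Throughout, $N$ is sufficiently large.

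### 1.4 Outline

Sec. 2 states the problem and the main theorem. Sec. 3 constructs the deep ReLU networks, and Sec. 4 proves the lower bounds. Sec. 5 proves the upper bounds for polynomials and for networks of fixed depth. Sec. 6 treats other domains, and Sec. 7 lists what remains open.

## 2 The response surface and its expression rates

### 2.1 Model problem

Let $d\in\mathbb N$, $D=(0,\pi)^d$ and $U=[-1,1]^{\mathbb N_0^d}$. With $e_m(x)=\prod_{i=1}^d\cos(m_ix_i)$ for $m\in\mathbb N_0^d$, set
$$\theta(\boldsymbol y)=\sum_{m}b_my_me_m,\qquad c\langle m\rangle^{-\alpha d}\le b_m\le C\langle m\rangle^{-\alpha d},\qquad \kappa:=\sum_mb_m<1, \tag{2.1}$$
where $\alpha>1$. The $j$th largest amplitude is of order $j^{-\alpha}$. Since $e_m(0)=1$, the condition $\kappa<1$ is equivalent to uniform ellipticity of $1+\theta(\boldsymbol y)$ on $U$.

Let $f,g$ be real functions on $D$ whose extensions, odd and $2\pi$-periodic in each variable, are smooth. Examples are sine polynomials and functions in $C_c^\infty(D)$. Define $u(\boldsymbol y)\in H_0^1(D)$ and the response surface $F$ by
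$$-\operatorname{div}\big((1+\theta(\boldsymbol y))\nabla u(\boldsymbol y)\big)=f,\qquad F(\boldsymbol y)=\int_Dg\,u(\boldsymbol y)\,dx. \tag{2.2}$$
We assume $F(0)\ne0$, which holds for instance if $f=g\ne0$. This assumption is used only for the lower bounds. We write
$$s:=\alpha-\tfrac12>\tfrac12 .$$

### 2.2 Approximation classes and main result

Fix univariate polynomials $\varphi_j$ of degree $j$ with $\varphi_0=1$ and $\varphi_j(-t)=(-1)^j\varphi_j(t)$. Monomials, Legendre and Chebyshev polynomials qualify. Let $E_N^{\rm gpc}$ be the infimum of $\sup_U|F-\Phi|$ over all linear combinations $\Phi$ of $N$ products $\varphi_\nu(\boldsymbol y)=\prod_m\varphi_{\nu_m}(y_m)$, with arbitrary finitely supported multiindices $\nu$.

Networks are as in [19, Sec. 3.1]. They consist of finitely many inputs $y_m$, $L$ hidden layers with an activation $\sigma$, and an affine output. Their *size* is the number of units plus the number of nonzero weights. Let $E_N^L(\sigma)$ be the infimum of $\sup_U|F-\Phi|$ over networks with $L$ hidden layers, size at most $N$, and weights and biases of modulus at most $\exp((\log N)^3)$. For large $N$ this admits all polynomially bounded weights.

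**Theorem 2.1.** *In the setting of Sec. 2.1 the following holds.*

*(i) (Polynomials.) $E_N^{\rm gpc}=N^{-s+o(1)}$. The upper bound is attained with downward closed index sets. The lower bound holds even in $L^2(U)$ with the uniform product measure.*

*(ii) (One hidden layer.) $E_N^1(\tanh)=N^{-3s/2+o(1)}$. For every activation $\sigma$ of at most polynomial growth,*
$$E_N^1(\sigma)\ge cN^{-3s/2}(\log N)^{-4}.$$
*With arbitrary activations and unrestricted weights, the error at size $N$ is still at least $cN^{-3s/2-1/4}(\log N)^{-2}$.*

*(iii) (Fixed depth.) For every $L\in\mathbb N$, $E_N^L(\tanh)\le N^{-s_L+o(1)}$, where*
$$s_L=\min\Big\{2s,\ \frac12+\frac{L}{L+1}(3s-1)\Big\}.$$

*(iv) (Deep networks.) There are ReLU networks of size at most $N$ and depth $O((\log N)^2)$ with uniform error at most $CN^{-2s}(\log N)^{4s}$. Every network of size $N$, whatever its depth, activation and weights, has uniform error at least $cN^{-2s}$.*

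We have $s_1=3s/2$ and $s_2=2s-1/6>s_1$, so a second hidden layer already improves the rate. Moreover $s_L=2s$ as soon as $L\ge2+1/(2s-1)$. Since $3s/2+1/4<2s$, the separation of shallow from deep networks does not depend on the bound on the weights.

### 2.3 Neumann series

Extend $u$, $f$ and $g$ oddly and $\theta$ evenly to $\mathbb T^d$. By uniqueness, the periodic solution with mean zero is odd in each variable, so it is the extension of $u$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^d)^d$ onto gradients. It is the Fourier multiplier $\Pi(\zeta)=\zeta\zeta^\top/|\zeta|_2^2$, with $\Pi(0)=0$. Put $v=\nabla u(0)$ and $w=\pi^d\nabla(-\Delta)^{-1}g$. Then (2.2) reads
$$(I+\Pi\theta)\nabla u=v,\qquad F=(\nabla u,w). \tag{2.3}$$
With $Q:=\Pi$ and $\Pi w=w$ we obtain
$$F(\boldsymbol y)=F(0)+\sum_{j\ge1}(-1)^jT_j(\theta,\dots,\theta),\qquad T_j(\theta_1,\dots,\theta_j)=(\theta_jQ\theta_{j-1}\cdots Q\theta_1v,w). \tag{2.4}$$

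For an operator $A$ with Fourier matrix $\hat A(\zeta,\zeta')$ let
$$\|A\|_*=\sup_{\zeta,\zeta'\in\mathbb Z^d}\langle\zeta-\zeta'\rangle^{\alpha d}\|\hat A(\zeta,\zeta')\|.$$
As $\alpha>1$, we have $\|AB\|_*\le C\|A\|_*\|B\|_*$. Multiplication by $\theta(\boldsymbol y)$ is bounded in this norm, uniformly on $U$.

With Sec. 6 in mind, we record the properties of (2.4) on which the lower bounds rest. Write $Q^\zeta=e^{-\mathrm i\zeta\cdot x}Qe^{\mathrm i\zeta\cdot x}$ for $\zeta\in\mathbb Z^d$.

**(Q1)** $Q$ is real and self-adjoint, $\|Q\|\le1$ and $\|Q\|_*<\infty$. The fields $v,w$ are real and smooth.

**(Q2)** There is a smooth real $\chi$ such that $\|Q^\zeta X-\chi^2\Pi(\zeta)X\|_2\to0$ as $|\zeta|\to\infty$ for each $X\in L^2$, and $(\chi^{2j}v,w)\ne0$ for all $j\ge1$.

Here (Q2) holds with $\chi=1$, by dominated convergence and because $(v,w)=F(0)$. From (Q1) we get, with $C$ independent of $j$,
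$$|T_j|\le C\prod_{i}\|\theta_i\|_\infty,\qquad |T_j|\le C\|\theta_1\|_2\|\theta_j\|_2\prod_{1<i<j}\|\theta_i\|_\infty\quad(j\ge2). \tag{2.5}$$

## 3 Deep ReLU approximation

We need Jaffard's lemma [13] with uniform constants, and include the standard proof.

**Lemma 3.1.** *If $\|A\|\le\kappa<1$ and $\|A\|_*\le M$, then $\|(I+A)^{-1}\|_*\le C(\alpha,d,\kappa,M)$.*

*Proof.* Let $\|A\|_\Sigma$ be the supremum of the absolute row and column sums of $\hat A$. The inequality $\langle\xi+\xi'\rangle^{\alpha d}\le C(\langle\xi\rangle^{\alpha d}+\langle\xi'\rangle^{\alpha d})$ gives $\|A^2\|_*\le C\|A\|_*\|A\|_\Sigma$. Splitting rows and columns at distance $r\ge1$ from the diagonal gives
$$\|A\|_\Sigma\le C\big(r^{d/2}\|A\|+r^{d-\alpha d}\|A\|_*\big).$$
Optimizing $r$ yields $\|A^2\|_*\le C\|A\|_*^{2-\vartheta}\|A\|^\vartheta$ with $\vartheta=(\alpha-1)/s\in(0,1)$. The numbers $x_i=\kappa^{-2^i}\|A^{2^i}\|_*$ therefore satisfy $x_{i+1}\le Cx_i^{2-\vartheta}$, so that $\log x_i\le C(2-\vartheta)^i$. Hence $\|A^{2^i}\|_*\to0$ uniformly in $A$, and the Neumann series converges uniformly in $\|\cdot\|_*$. □

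**Proposition 3.2.** *Let $K\ge2$ be a power of two and $n=K^d$. There is a ReLU network of size $O(n\log^2n)$ and depth $O(\log^2n)$ that approximates $F$ on $U$ with error $O(n^{-2s})$.*

*Proof.* Step 1: Truncation. Let $I_K$ be the Fourier projection onto $|\zeta|\le K$ and $Q_K=I_KQI_K$. Put
$$X=(I+Q\theta)^{-1}v,\qquad X'=(I+Q_K\theta)^{-1}v,\qquad Z=(I+Q\theta)^{-1}w.$$
Then $F=F(0)-(\theta X,w)$. By the resolvent identity,
$$(\theta(X'-X),w)=((Q-Q_K)\theta X',\theta Z)=((I-I_K)Q\theta X',\theta Z)+((I-I_K)\theta X',QI_K\theta Z).$$
By Lemma 3.1, all fields on the right have Fourier coefficients $O(\langle\zeta\rangle^{-\alpha d})$, uniformly in $K$ and $\boldsymbol y$. The expression is thus bounded by $C\sum_{|\zeta|>K}\langle\zeta\rangle^{-2\alpha d}\le Cn^{-2s}$.

Replacing $v,w$ by $I_Kv,I_Kw$ costs less than any power of $1/n$. After that, $\theta$ may be replaced by $\theta'=I_{2K}\theta$ without changing the result, and $\|\theta'\|_\infty\le\kappa$. Consequently, with $X_0=0$ and $J=O(\log n)$,
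$$X_{i+1}=I_Kv-Q_K(\theta'X_i),\qquad F=F(0)-(\theta'X_J,I_Kw)+O(n^{-2s}). \tag{3.1}$$

Step 2: The network. Represent all functions by their values on the uniform grid with $8K$ points per direction. The products and the scalar product in (3.1) are then exact. The maps $\boldsymbol y\mapsto\theta'$ and $Q_K$ are computed by FFTs. Since $t=\sigma(t)-\sigma(-t)$ for the ReLU, these are ReLU networks of size $O(n\log n)$ and depth $O(\log n)$.

The iteration is a contraction with factor $\kappa$ in the normalized $\ell^2$ norm on the grid. If every pointwise product is computed with error $n^{-2s}$, the total error is therefore $O(n^{-2s})$, and all grid values of the iterates stay below $C\sqrt n$. On this range such a product is realized by a ReLU network of size and depth $O(\log n)$. This follows by rescaling from [22, Prop. 3] or [19, Prop. 3.1], which give accuracy $\delta$ on $[-1,1]^2$ with size and depth $O(\log(1/\delta))$. Composing the $J$ steps and carrying the values of $\theta'$ along proves the claim. □

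Taking $n$ of order $N/(\log N)^2$ gives the upper bound in Thm. 2.1 (iv).

## 4 Lower bounds

This section uses only (2.1), (2.4), (Q1) and (Q2). We write $\partial_m=\partial/\partial y_m$.

### 4.1 Resonant Taylor coefficients

For $K\in\mathbb N$ and $0<\delta<1$ let
$$\Gamma=\{m\in\mathbb N^d:\ K\le\min_im_i,\ \ \max_im_i\le(1+\delta)\min_im_i\},\qquad \mathcal A=[K,(1+\delta)K]^d\cap\mathbb N^d.$$
The set $\Gamma$ contains $\mathcal A$ and is closed under addition.

**Lemma 4.1.** *For every $k\ge2$ there are $\delta\in(0,1)$ and $c_k>0$ with the following property. If $K$ is large, $m^1,\dots,m^{k-1}\in\Gamma$ and $m^k=m^1+\dots+m^{k-1}$, then*
$$|\partial_{m^1}\cdots\partial_{m^k}F(0)|\ge c_k\,b_{m^1}\cdots b_{m^k},$$
*and the sign of this derivative depends only on $k$.*

*Proof.* The derivative is $(-1)^k\prod_ib_{m^i}$ times the sum of $T_k(e_{m^1},\dots,e_{m^k})$ over all orderings of the arguments. Fix an ordering and expand
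$$e_m=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}e^{\mathrm i(\epsilon m)\cdot x},$$
where $\epsilon m$ is the coordinatewise product. If $\zeta_1,\dots,\zeta_k$ are the partial sums of the signed frequencies, the corresponding term is
$$2^{-dk}\big(e^{\mathrm i\zeta_k\cdot x}Q^{\zeta_{k-1}}\cdots Q^{\zeta_1}v,\,w\big).$$
Since $\|Q^\zeta\|_*=\|Q\|_*$, this term is $O(\langle\zeta_k\rangle^{-\alpha d})$.

We have $|\zeta_k|\ge2K$ unless $m^1,\dots,m^{k-1}$ carry a common sign vector $\epsilon$ and $m^k$ carries $-\epsilon$. In that case $\zeta_k=0$, and $\zeta_i\in\pm\epsilon\Gamma$ for $i<k$, whatever the ordering. Hence $\Pi(\zeta_i)=d^{-1}\epsilon\epsilon^\top+O(\delta)$. The matrix $d^{-1}\epsilon\epsilon^\top$ is a projection, and its sum over $\epsilon$ is $2^dd^{-1}I$. Applying (Q2) $k-1$ times, we find for every ordering
$$T_k=2^{-d(k-1)}d^{-1}(\chi^{2k-2}v,w)+O(\delta)+o(1)\qquad(K\to\infty).$$
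The leading term is nonzero. Choose $\delta$ small. □

### 4.2 Arbitrary networks

**Proposition 4.2.** *If $\Phi$ depends on at most $N$ variables, then $\sup_U|F-\Phi|\ge cN^{-2s}$.*

*Proof.* Take $k=2$ in Lemma 4.1, and $K^d$ of order $N$ such that $|\mathcal A|\ge2N$. Let $\mathcal M\subset\mathcal A$ index $N$ variables on which $\Phi$ does not depend. Let $y_m$ be independent random signs for $m\in\mathcal M$, and zero otherwise. Then $\Phi(\boldsymbol y)=\Phi(0)$, $\|\theta\|_2^2\le CN^{-2s}$ and $\|\theta\|_\infty\le CN^{1-\alpha}$. By (2.5),
$$\mathbb EF(\boldsymbol y)-F(0)=\frac12\sum_{m\in\mathcal M}\partial_m^2F(0)+O(N^{-2s}N^{1-\alpha}).$$
The sum has modulus at least $cN^{1-2\alpha}=cN^{-2s}$ by Lemma 4.1. □

A network of size $N$ has at most $N$ inputs, so Thm. 2.1 (iv) is proved.

### 4.3 Polynomials

Let $\mu$ be the uniform probability measure on $U$.

**Proposition 4.3.** *For every $k\ge3$ there is $c>0$ such that every linear combination $\Phi$ of $N$ products $\varphi_\nu$ satisfies*
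$$\|F-\Phi\|_{L^2(\mu)}\ge cN^{-s-\alpha/(k-1)}.$$

*Proof.* Consider the sets $\mathcal M=\{m^1,\dots,m^{k-1},m^1+\dots+m^{k-1}\}$ with distinct $m^i\in\mathcal A$. The last element lies outside $\mathcal A$, so there are $\binom{|\mathcal A|}{k-1}$ such sets. Choose $K^{d(k-1)}$ of order $N$ so that there are at least $2N$. Write $\partial^{\mathcal M}$, $b^{\mathcal M}$ and $\boldsymbol y^{\mathcal M}$ for the products over $\mathcal M$.

For $\varepsilon>0$ choose $J$ with $\sum_{|m|>J}b_m\le\varepsilon$, and let
$$\Omega=\{\boldsymbol y\in U:|y_m|\le\varepsilon\text{ for }|m|\le J\}.$$
On $\Omega$ we have $\|\theta\|_\infty\le2\varepsilon$, so (2.5) gives
$$|\partial^{\mathcal M}F(\boldsymbol y)-\partial^{\mathcal M}F(0)|\le Cb^{\mathcal M}\sum_{j>k}j^k(2\varepsilon)^{j-k}\le\tfrac12c_kb^{\mathcal M}$$
for an $\varepsilon$ that does not depend on $N$. For $K>J$, integration by parts and Lemma 4.1 yield
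$$\Big|\int_\Omega F\,\boldsymbol y^{\mathcal M}d\mu\Big|=\Big|\int_\Omega\partial^{\mathcal M}F\prod_{m\in\mathcal M}\frac{1-y_m^2}{2}\,d\mu\Big|\ge cK^{-k\alpha d}.$$

The set $\Omega$ is invariant under sign changes. Hence the functions $1_\Omega\boldsymbol y^{\mathcal M}$, which have norm at most one, are mutually orthogonal, and each $\varphi_\nu$ is orthogonal to all but at most one of them. At least $N$ of them are orthogonal to $\Phi$. Bessel's inequality gives
$$\|F-\Phi\|_{L^2(\mu)}\ge cN^{1/2}K^{-k\alpha d}\ge cN^{1/2-k\alpha/(k-1)}.\qquad□$$

Letting $k\to\infty$ proves the lower bound in Thm. 2.1 (i).

### 4.4 One hidden layer

**Proposition 4.4.** *The two lower bounds in Thm. 2.1 (ii) hold.*

*Proof.* Step 1: The cubic term. Take $k=3$ in Lemma 4.1. Let $\mathcal B=\mathcal A+(K,\dots,K)\subset\Gamma$ and $\mathcal C=\mathcal A+\mathcal B$. The three sets are disjoint, and their cardinalities are of the order of $n:=|\mathcal A|$. All other variables are set to zero. For $i\in\mathcal A$ define the matrix
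$$H_i=(\partial_i\partial_j\partial_lF(0))_{l\in\mathcal C,\,j\in\mathcal B}.$$
We claim that, with $M=C_1n^{-3\alpha}$ and suitable $C_1,c_0>0$,
$$\|H_i\|\le M,\qquad\|H_i\|_{\rm HS}^2\ge c_0nM^2. \tag{4.1}$$
The second bound follows from Lemma 4.1, applied to the $n$ entries with $l=i+j$.

For the first, $-x''\cdot H_ix'$ is a sum of six values of $T_3$. Their arguments are $b_ie_i$ and two functions with $L^2$ norms at most $Cn^{-\alpha}|x'|_2$ and $Cn^{-\alpha}|x''|_2$. If $b_ie_i$ is the middle argument, use (2.5). Otherwise use self-adjointness and $\|Q(e_iv)\|_\infty+\|Q(e_iw)\|_\infty\le C$. This bound holds because $\|Q\|_*<\infty$ makes $Q$ bounded on absolutely convergent Fourier series.

Step 2: A functional that annihilates the network. A network of size $N$ with one hidden layer has the form
$$\Phi=\text{const}+\sum_r\phi_r(a_r\cdot\boldsymbol y_{\mathcal A}+a_r'\cdot\boldsymbol y_{\mathcal B}+a_r''\cdot\boldsymbol y_{\mathcal C})$$
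with univariate functions $\phi_r$. Let $N_i$ be the number of $r$ with $a_{r,i}\ne0$, so that $\sum_iN_i\le N$. Let $P_i$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto $\{a_r'':a_{r,i}\ne0\}^\perp$, and put $G_i=P_iH_i/M$.

The projection $I-P_i$ has rank at most $N_i$. By (4.1), $\|G_i\|\le1$ and $\|G_i\|_{\rm HS}^2\ge c_0n-N_i$. Choose $K$ so that $n$ is of order $\sqrt N$ and $c_0n^2\ge2N$. Then
$$\sum_{i\in\mathcal A}\|G_i\|_{\rm HS}^2\ge c_0n^2/2. \tag{4.2}$$

Let $x\in\{\pm1\}^{\mathcal A}$, $x'\in\{\pm1\}^{\mathcal B}$ and $\tau',\tau''\in\{\pm1\}$ be independent and uniformly distributed. With $t=(\log N)^2$ define
$$x''=\frac1{t^2\sqrt n}\sum_{i\in\mathcal A}x_iG_ix',\qquad Y=(x,\tau'x',\tau''x''),\qquad\Lambda(\Psi)=\mathbb E[\tau'\tau''\Psi(Y)].$$
We claim that $\Lambda(\Phi)=0$. Fix $r$. By the choice of the $P_i$, the number $a_r''\cdot x''$ is a linear function of those $x_i$ with $a_{r,i}=0$. Reverse the signs of these $x_i$ and of $\tau''$. This preserves the distribution and the argument of $\phi_r$, and reverses $\tau'\tau''$. So every unit contributes zero, and so does the constant.

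Let $F_3$ be the Taylor polynomial of $F$ of degree three. Averaging over $\tau',\tau''$ leaves only the monomials $y_jy_l$ and $y_iy_jy_l$ with $i\in\mathcal A$, $j\in\mathcal B$, $l\in\mathcal C$. The former have mean zero because $x''$ is linear in $x$. By (4.2),
$$\Lambda(F_3)=\mathbb E\sum_ix_i\,x''\cdot H_ix'=\frac{M}{t^2\sqrt n}\sum_i\|G_i\|_{\rm HS}^2\ge ct^{-2}n^{-3s}. \tag{4.3}$$

Step 3: Concentration. For fixed $h\in\mathbb R^{\mathcal C}$, Hoeffding's inequality shows that $|h\cdot G_ix'|\le t|h|_2$ for all $i$, except with probability $2ne^{-t^2/2}$. A second application, now in $x$, gives
$$\mathbb P(|h\cdot x''|>|h|_2)\le(2n+2)e^{-t^2/2}.$$
We use this for the unit vectors and for the vectors $h=(b_le_l(z))_{l\in\mathcal C}$, which have norm at most $Cn^{-s}$. Here $z$ runs through a grid of $O(n)$ points on which every trigonometric polynomial of degree $5K$ attains half of its maximum modulus. Such a grid exists by Bernstein's inequality. The contributions of $x$ and $x'$ to $\theta(Y)$ are bounded on this grid directly by Hoeffding's inequality.

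Outside an event of probability $Cn^2e^{-t^2/2}$ we thus have $Y\in U$ and $\|\theta(Y)\|_\infty\le Ctn^{-s}$. There (2.5) gives $|F(Y)-F_3(Y)|\le Ct^4n^{-4s}$.

On the exceptional event the coordinates of $Y$ are at most $n$ in modulus. If $\sigma$ has polynomial growth and the weights are bounded as in Sec. 2.2, then $|F_3(Y)|+|\Phi(Y)|\le\exp(C(\log N)^3)$. Since $t^2=(\log N)^4$, this event contributes less than any power of $1/N$ to $\Lambda(F_3-\Phi)$. Now (4.3) gives
$$\sup_U|F-\Phi|\ge ct^{-2}n^{-3s}-Ct^4n^{-4s}\ge c'N^{-3s/2}(\log N)^{-4}.$$

Step 4: Arbitrary $\phi_r$ and weights. By (4.2) there is an $i$ with $\|G_i\|_{\rm HS}^2\ge c_0n/2$. Since $|G_ix'|_2^2\le n$, we have $|G_ix'|_2^2\ge c_0n/4$ with probability at least $c_0/4$. Put $x''=G_ix'/t$. By the first Hoeffding bound of Step 3 we can fix such an $x'$ for which $x''\in[-1,1]^{\mathcal C}$, and for which $x'$ and $x''$ each contribute at most $Ctn^{-s}$ to $\|\theta\|_\infty$. With the $i$th unit vector $\mathbf e_i$ and three independent signs, define
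$$\Lambda'(\Psi)=\mathbb E[\tau\tau'\tau''\Psi(\tau\mathbf e_i,\tau'x',\tau''x'')].$$
All eight points lie in $U$. Every unit of $\Phi$ is independent of $\tau$ or of $\tau''$, so $\Lambda'(\Phi)=0$.

On the other hand, $\Lambda'(F_3)=x''\cdot H_ix'=M|G_ix'|_2^2/t\ge ct^{-1}n^{-\alpha-2s}$. Terms of higher order contribute only if they contain $y_i$, hence at most $Cn^{-\alpha}(tn^{-s})^3$ in total. Therefore
$$\sup_U|F-\Phi|\ge ct^{-1}n^{-\alpha-2s}\ge c'N^{-3s/2-1/4}(\log N)^{-2}.\qquad□$$

## 5 Approximation by polynomials and networks of fixed depth

### 5.1 Two auxiliary results

The first lemma is Maurey's argument [16] in the uniform norm. The second is a quantitative form of the usual construction of monomials by difference quotients, cp. [17].

**Lemma 5.1.** *Let $\Psi$ be a real polynomial of degree at most $k$ in $r$ variables, with $k,r\ge1$. There is a combination $\tilde\Psi$ of at most $N$ of its monomials with $\|\tilde\Psi\|_1\le\|\Psi\|_1$ and*
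$$\sup_{[-1,1]^r}|\Psi-\tilde\Psi|\le C\|\Psi\|_1\sqrt{r\log(2kN)/N}.$$

*Proof.* Assume $\|\Psi\|_1=1$. Draw $N$ signed monomials independently, with the moduli of the coefficients as probabilities, and let $\tilde\Psi$ be their average. Hoeffding's inequality and a union bound give the estimate, with positive probability, on the grid of mesh width $1/(kN)$. Both polynomials are $k$-Lipschitz in the maximum norm, so the estimate extends to the cube. □

**Lemma 5.2.** *Let $\boldsymbol t^\nu$ be a monomial of degree at most $k$, $k\ge1$, and let $0<\delta<1$. There is a tanh network with one hidden layer of $\prod_i(1+\nu_i)$ units, and with weights and biases bounded by $(Ck/\delta)^{Ck}$, that approximates $\boldsymbol t^\nu$ with error $\delta$ when all $|t_i|\le1$.*

*Proof.* Replace each $t_i$ by $(e^{ht_i}-1)/h$ with $h=\delta/(4k)$. This changes the monomial by at most $(1+h)^k-1\le\delta/2$. Expanding gives $\prod_i(1+\nu_i)$ exponentials $e^z$ of linear forms with $|z|\le1$. The moduli of their coefficients add up to at most $(2/h)^k$. Finally,
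$$\tfrac12e^{2B}\big(1+\tanh(z/2-B)\big)=\frac{e^z}{1+e^{z-2B}}$$
differs from $e^z$ by at most $e^{2-2B}$. Take $e^{2B}=20(2/h)^k/\delta$. □

We shall also use $|\tanh(ht)/h-t|\le h^2|t|^3$. This allows a tanh layer to pass on linear combinations of its inputs to any accuracy.

### 5.2 Decomposition of the Taylor series

Fix $L\in\mathbb N$ and $\eta\in(0,1)$, and put $\gamma=\alpha-1=s-1/2$. We write $A\lessapprox B$ if $A\le C_\eta N^{C\eta}B$, where the constant $C$ in the exponent does not depend on $\eta$.

**Proposition 5.3.** *Up to a uniform error $\lessapprox N^{-2s}$, $F$ is a sum of $\lessapprox1$ real polynomials of degree $O(\log N)$, called pieces. All their monomials $\boldsymbol y^\nu$ satisfy $\prod_m(1+\nu_m)\lessapprox1$. To each piece $\Psi$ belong numbers $P,R,S$ with*
$$1\le S\le R,\qquad R^2S\lessapprox P, \tag{5.1}$$
*such that:*

*(a) $\Psi$ has $\lessapprox R$ variables and $\lessapprox P/R$ monomials, and $\|\Psi\|_1\lessapprox R^{-1}P^{-\gamma}$.*

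*(b) There is a tanh network with $L$ hidden layers, size $\lessapprox RS^{1/L}$, and weights and biases bounded by $\exp(C_\eta(\log N)^2)$, that approximates $\Psi$ on $U$ with error $\lessapprox N^{-2s}$.*

*Proof.* Step 1: Paths. The Fourier coefficients of $\theta$ are $\hat\theta(\xi)=\beta(\xi)y_{(|\xi_1|,\dots,|\xi_d|)}$, where $0<\beta(\xi)\le C\langle\xi\rangle^{-\alpha d}$ and $\sum_\xi\beta(\xi)=\kappa$. By (2.3), $F$ is the absolutely convergent sum of
$$(-1)^j\,\hat w(\omega_j)^*\,\Pi(\omega_j)\cdots\Pi(\omega_1)\,\hat v(\omega_0)\prod_{i=1}^j\hat\theta(\omega_i-\omega_{i-1})$$
over all *paths* $(\omega_0,\dots,\omega_j)$ in $\mathbb Z^d$, $j\ge0$. The *level* $\ell(\xi)$ of a step $\xi=\omega_i-\omega_{i-1}$ is the least integer $\ell\ge1$ with $|\xi|<2^\ell$.

For small $\vartheta>0$ we have $\sum_\xi\beta(\xi)2^{\vartheta\ell(\xi)}<1$. Hence the paths whose levels add up to more than $C_0\log N$ contribute $O(N^{-2s})$ if $C_0$ is large. The same holds for the paths with an endpoint of norm above $N^\eta$, because $v$ and $w$ are smooth. We discard both kinds.

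Step 2: Long and short steps. Let $k(\ell)$ be the number of steps of level at least $\ell$ in a given path. Then $\sum_\ell k(\ell)\le C_0\log N$. Put $\ell^*=\lfloor(2d)^{-1}\log_2\log N\rfloor$, and let $\ell_0$ be the least minimizer of $\ell k(\ell)$ in $1\le\ell\le\ell^*$. Call a step *long* if its level is at least $\ell_0$, and *short* otherwise.

The number $k=k(\ell_0)$ of long steps satisfies $k\ell_0\sum_{\ell\le\ell^*}1/\ell\le C_0\log N$. The harmonic series diverges, so uniformly over the remaining paths
$$(k+1)\ell_0=o(\log N). \tag{5.2}$$
We use three consequences repeatedly.

- For every constant $C$, $(C2^{\ell_0})^{k+1}=N^{o(1)}$.
- The number of $(k+1)$-tuples of positive integers with sum $O(\log N)$ is at most $(C\log N/(k+1))^{k+1}=N^{o(1)}$. The same bound holds for the product of the entries of such a tuple.
- Short steps involve only the at most $\sqrt{\log N}$ *slow* variables $y_m$ with $|m|<2^{\ell^*}$. There are at most $(C\log N)^{\sqrt{\log N}}=N^{o(1)}$ monomials of degree $O(\log N)$ in these.

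In particular, the monomial of a path satisfies $\prod_m(1+\nu_m)\le2^kN^{o(1)}=N^{o(1)}$.

The *type* of a path consists of $\ell_0$, $k$, the two endpoints, the levels $\ell_1,\dots,\ell_k$ of the long steps, and the lengths $j_0,\dots,j_k$ and vector sums $h_0,\dots,h_k$ of the runs of short steps before, between and after them. Since $|h_i|\le2^{\ell_0}j_i$, there are $\lessapprox1$ types.

As $F$ is real, we may replace each contribution below by its real part. A type with $k=0$ contributes a polynomial in the slow variables. This is a piece with $P=R=S=1$, by Lemma 5.2. From now on we fix a type with $k\ge1$.

Step 3: The contribution of a type. Let $\zeta_i$ be the position after the $i$th long step for $1\le i<k$, and set $\zeta_0=\zeta_k=0$. The $i$th long step equals $\zeta_i-\zeta_{i-1}-h_i'$, with a shift $h_i'$ determined by the type. For $1<i<k$ we have $h_i'=h_{i-1}$. The shifts $h_1'$ and $h_k'$ also absorb the endpoints and the outer runs, and have norm $\lessapprox1$. Put
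$$z_i(\xi)=\begin{cases}\hat\theta(\xi-h_i')&\text{if }\ell(\xi-h_i')=\ell_i,\\0&\text{otherwise.}\end{cases}$$
Whether a path was kept, and the value of $\ell_0$, depend only on its levels and endpoints. So the contribution of the type is
$$\sum_{\mathbf s}c_{\mathbf s}(\boldsymbol y)\sum_{\zeta_1,\dots,\zeta_{k-1}}w_{\mathbf s}^*\,q_{k-1}(\zeta_{k-1})\cdots q_1(\zeta_1)\,v_{\mathbf s}\prod_{i=1}^kz_i(\zeta_i-\zeta_{i-1}). \tag{5.3}$$
Here $\mathbf s$ runs over the admissible sequences of short steps. The $c_{\mathbf s}$ are multiples of monomials in the slow variables with $\sum_{\mathbf s}\|c_{\mathbf s}\|_1\le1$, and the vectors $v_{\mathbf s},w_{\mathbf s}$ are uniformly bounded. The matrix $q_i(\zeta)$ depends on $\mathbf s$ and is a product of $j_i+1$ factors $\Pi(\zeta+h)$ with $|h|\le2^{\ell_0}j_i$.

Multiply the symbol $\Pi$ by a smooth cutoff that vanishes near the origin. This extends it from $\mathbb Z^d$ to $\mathbb R^d$ with $\|\Pi\|\le1$ and $\|\partial^\nu\Pi(\zeta)\|\le C_\nu\langle\zeta\rangle^{-|\nu|_1}$. Leibniz' rule gives
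$$\|\partial^\nu q_i(\zeta)\|\le C_\nu(J_i/\langle\zeta\rangle)^{|\nu|_1},\qquad J_i:=2^{\ell_0}(1+j_i)^2,\qquad\prod_iJ_i=N^{o(1)}. \tag{5.4}$$

Let $K_i$ be the least power of two with $K_i\ge2^{\ell_i}+|h_i'|$. Put $n_i=K_i^d$ and $P=\prod_in_i$. Then $z_i$ is supported in $|\xi|\le K_i$, and $\prod_iK_i2^{-\ell_i}\lessapprox1$. Hence $P\le N^C$, and every product $\prod_iz_i(\xi_i)$ is a monomial with a coefficient $\lessapprox P^{-\alpha}$.

Step 4: The pieces, and proof of (a). Let $\phi_1$ be smooth with values in $[0,1]$, equal to one for $|\zeta|\le1/2$ and to zero for $|\zeta|\ge3/4$. For $\lambda=2,4,\dots$ put $\phi_\lambda(\zeta)=\phi_1(\zeta/\lambda)-\phi_1(2\zeta/\lambda)$, which is supported in $\lambda/4\le|\zeta|\le\lambda$. The functions $\phi_1,\phi_2,\phi_4,\dots$ sum to one.

A piece is obtained by inserting $\prod_{0<i<k}\phi_{\lambda_i}(\zeta_i)$ into (5.3). Set $\lambda_0=\lambda_k=1$ and
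$$V_i=\lambda_i^d,\qquad S_i=\min\{n_i,V_{i-1},V_i\},\qquad S=\max_iS_i,\qquad R=\prod_{i=1}^k\max\{1,V_{i-1}/V_i\}.$$
Thus $R$ is the total descent of the sequence $(V_i)$. It equals the total ascent because $V_0=V_k=1$. In particular $S\le\max_iV_i\le R$.

If one of $\lambda_{i-1},\lambda_i$ is at least eight times the other, the piece vanishes unless the larger one is at most $8K_i$. So every nonzero piece satisfies
$$\frac{\max\{V_{i-1},V_i\}}{\min\{V_{i-1},V_i\}}\le C\frac{n_i}{S_i},\qquad i=1,\dots,k. \tag{5.5}$$
A type therefore has at most $\prod_iC\log(2n_i)=N^{o(1)}$ nonzero pieces. Multiplying (5.5) over $i$ gives $R^2\le C^kP/S$, which proves (5.1).

Given $\zeta_{i-1}$, the point $\zeta_i$ has at most $C\min\{n_i,V_i\}$ possible values. By (5.5) this is at most $Cn_i/\max\{1,V_{i-1}/V_i\}$. So at most $C^kP/R$ tuples $(\zeta_i)$ occur. This bounds the number of monomials and gives $\|\Psi\|_1\lessapprox P^{-\alpha}P/R$. Each $z_i$ is evaluated only at points with $|\xi|\le2\max_j\lambda_j$, and there are at most $CR$ of these. This proves (a).

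Step 5: Localization to cubes. The number $\rho=S^{1/d}$ is a power of two. Put $\rho_i=\min\{\lambda_i,\rho\}$. Let $R'$ and $R''$ be the total descents of the sequences $(\rho_i^d)$ and $(\max\{1,V_i/S\})$. Both entries are nondecreasing functions of $V_i$, and their product is $V_i$. Also $\max_i\rho_i=\rho$. Hence
$$R=R'R'',\qquad R'\ge S.$$

If $\lambda_i>\rho$, split $\phi_{\lambda_i}$ by a smooth partition of unity at scale $\rho$, subordinate to the cubes of radius $\rho$ with centers in $\rho\mathbb Z^d$. Otherwise leave it unchanged. The piece becomes a sum over *chains* $(Z_0,\dots,Z_k)$, where $Z_i$ is a cube of radius $\rho_i$ that supports the $i$th cutoff.

We count the chains that contribute. Given $Z_{i-1}$, there is one choice of $Z_i$ if $V_i\le S$, and there are $O(1)$ choices if $n_i\le S$. In the remaining case $V_{i-1}=S_i\le S$, and there are $O(V_i/S)$ choices. Here $V_i/S$ is exactly the ascent of $\max\{1,V/S\}$ at this step. So at most $C^kR''$ chains contribute, and the list of these chains does not depend on $\mathbf s$.

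Step 6: Separation of variables. Fix a chain and $\mathbf s$. Let $f_i$ be the product of $q_i$ and the $i$th cutoff. Put $f_k=\phi_1I$, which enforces $\zeta_k=0$. By (5.4), $\|\partial^\nu f_i\|\le C_\nu(J_i/\rho_i)^{|\nu|_1}$. With $X_i=(Z_i-Z_{i-1})\cap\mathbb Z^d$, the matrix to be evaluated is
$$\sum_{\xi_1\in X_1,\dots,\xi_k\in X_k}f_k(\zeta_k)\cdots f_1(\zeta_1)\prod_iz_i(\xi_i),\qquad\zeta_i=\xi_1+\dots+\xi_i. \tag{5.6}$$

Replace $f_i$ by its periodization with period $B_i=8\max\{\rho_{i-1},\rho_i\}$. This does not change (5.6). Indeed, if $\zeta_{i-1}\in Z_{i-1}$, then $\zeta_i$ is within $3B_i/8$ of the center of $Z_i$, where the two functions agree. In particular both vanish at the first index with $\zeta_i\notin Z_i$.

Expand the periodization as $\sum_{t\in\mathbb Z^d}c_i(t)e^{2\pi\mathrm it\cdot\zeta/B_i}$, and put $\tau_i=B_i/\rho_i$. For every $M\in\mathbb N$, integration by parts gives
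$$\|c_i(t)\|\le C_MJ_i^M\tau_i^{-d}\langle t/\tau_i\rangle^{-M},\qquad\text{and we have}\quad\prod_i\tau_i^d=8^{dk}R'.$$
The sums over the $\xi_i$ now factor, and (5.6) equals
$$\sum_{t_1,\dots,t_k}c_k(t_k)\cdots c_1(t_1)\prod_{i=1}^k\Theta_i(x_i),\qquad\Theta_i(x)=\sum_{\xi\in X_i}z_i(\xi)e^{\mathrm i\xi\cdot x},\qquad x_i=2\pi\sum_{j\ge i}\frac{t_j}{B_j}. \tag{5.7}$$
Each $\Theta_i(x)$ is a linear form in $\boldsymbol y$ of modulus at most $\kappa$ on $U$.

Keep only the terms with $\prod_i\langle t_i/\tau_i\rangle\le N^\eta$. Since $\sum_t\langle t/\tau_i\rangle^{-d-1}\le C\tau_i^d$, their number is at most $N^{\eta(d+1)}C^kR'\lessapprox R'$. The other terms contribute at most
$$N^{-\eta(M-d-1)}C_M^k\prod_iJ_i^M=N^{-\eta(M-d-1)+o(1)}.$$
There are at most $N^C$ chains. For $M$ large in terms of $\eta$, the total error is therefore $O(N^{-2s})$.

Neither the $\Theta_i$ nor the retained tuples depend on $\mathbf s$. Sum over $\mathbf s$ and over the chains, and split each $\Theta_i(x_i)$ into real and imaginary parts. Up to $O(N^{-2s})$, this writes $\Psi$ as a combination of $\lessapprox R'R''=R$ products, with coefficients $\lessapprox1$. Each product consists of a monomial in the slow variables and $k$ factors $\operatorname{Re}\Theta_i(x_i)$ or $\operatorname{Im}\Theta_i(x_i)$.

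Step 7: Proof of (b). All points $x_i$ lie on the grid $(2\pi/8\rho)\mathbb Z^d$. The values of $\Theta_i$ on this grid form the discrete Fourier transform of $z_i|_{X_i}$ on $(\mathbb Z/8\rho\mathbb Z)^d$. By [8], this transform is a product of $\log_2(8^dS)$ matrices with two nonzero entries, of modulus one, in each row. Grouping factors, we write it as a product of $L$ matrices with $O(S^{1/L})$ nonzero entries per row.

The first $L-1$ hidden layers apply the first $L-1$ of these matrices, for every chain and every $i$, and pass on the slow variables. Their size is
$$\lessapprox R''S^{1+1/L}\le RS^{1/L}.$$
The last hidden layer realizes the $\lessapprox R$ products by Lemma 5.2, each with $N^{o(1)}$ units and accuracy $N^{-C}$. The last matrix is merged into the weights of this layer, so each of its units has $\lessapprox S^{1/L}$ incoming weights. The total size is $\lessapprox RS^{1/L}$.

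Lemma 5.2 produces weights of size $\exp(O((\log N)^2))$. It therefore suffices to run the earlier layers with $\tanh(ht)/h$ and $h=\exp(-C_\eta(\log N)^2)$. □

### 5.3 Completion of the proof of Theorem 2.1

It remains to prove the upper bounds in (i) and (iii). The one in (ii) is the case $L=1$ of (iii). By Lemma 5.1 and Prop. 5.3 (a), each piece can be approximated by $N$ of its monomials with error
$$\lessapprox N^{-1/2}R^{-1/2}P^{-\gamma}. \tag{5.8}$$

*Polynomials.* Keep the pieces with $P/R\le N$ and sample the others. For the latter $P>N$, so (5.8) is at most $N^{-1/2-\gamma}=N^{-s}$. The result has $\lessapprox N$ monomials. Since $\prod_m(1+\nu_m)\lessapprox1$, the downward closure of their index set also has $\lessapprox N$ elements. On a downward closed set, the $\varphi_\nu$ span the same space as the monomials.

*Networks.* For the pieces with $RS^{1/L}\le N$ use Prop. 5.3 (b). Sample the others, and realize each sampled monomial by Lemma 5.2, preceded by $L-1$ layers that pass on its variables. Each monomial costs size $\lessapprox1$, so the total size is $\lessapprox N$.

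By (5.1), the error (5.8) is $\lessapprox N^{-1/2}R^{-1/2-2\gamma}S^{-\gamma}$. Write $R=N^a$ and $S=N^{a'}$. On the region $0\le a'\le a$, $a+a'/L\ge1$, the function
$$\tfrac12+(\tfrac12+2\gamma)a+\gamma a'$$
is minimal at one of the vertices $(1,0)$ and $(\frac L{L+1},\frac L{L+1})$. Its values there are $2s$ and $\frac12+\frac L{L+1}(3s-1)$. The total error is thus $\lessapprox N^{-s_L}$.

We have obtained size at most $C_\eta N^{1+C\eta}$ with error at most $C_\eta N^{-s+C\eta}$ for polynomials and $C_\eta N^{-s_L+C\eta}$ for networks. The weights are admissible for large $N$. Since $\eta$ is arbitrary, the proof is complete. □

## 6 Generalization to other domains

The separations do not depend on the symmetry of the cube. Let $D$ be any bounded Lipschitz domain, scaled and translated to lie in $(0,\pi)^d$. Let $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$, and replace the coefficient in (2.2) by $1+\chi^2\theta(\boldsymbol y)$. Let $f,g\in L^2(D)\cap C^\infty(D)$, and let $u_0,z_0\in H_0^1(D)$ solve $-\Delta u_0=f$ and $-\Delta z_0=g$. Assume
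$$\int_D\chi^{2k}\nabla u_0\cdot\nabla z_0\,dx\ne0\qquad\text{for all }k\ge2. \tag{6.1}$$
This holds whenever $f=g$ and $\chi\nabla u_0\ne0$, for example for $f=g=1$ and any $\chi\ne0$.

**Theorem 6.1.** *In this setting, Thm. 2.1 (iv) and all lower bounds in Thm. 2.1 (i) and (ii) remain valid. Thus deep networks have the exact rate $2s$, gpc has rate at most $s$, and one hidden layer has rate at most $3s/2$, or $3s/2+1/4$ without restrictions on weights and activations.*

*Proof.* Let $\Pi_D$ be the orthogonal projection of $L^2(D)^d$ onto $\nabla H_0^1(D)$. The Neumann series has the form (2.4) with
$$Q=\chi\Pi_D\chi,\qquad v=\chi\nabla u_0,\qquad w=(2\pi)^d\chi\nabla z_0,$$
extended by zero to $\mathbb T^d$. The fields $v,w$ are smooth by interior regularity.

For $X\in L^2$, the field $\Pi_D\chi X-\Pi\chi X$ is a gradient with vanishing divergence in $D$, so it is harmonic there. By interior estimates, $W=Q-\chi\Pi\chi$ maps $L^2$ boundedly into every Sobolev space. As $W$ is self-adjoint,
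$$\|\hat W(\zeta,\zeta')\|\le C_M\max\{\langle\zeta\rangle,\langle\zeta'\rangle\}^{-M}\qquad\text{for all }M.$$
This gives (Q1). The limit in (Q2) holds for $\chi\Pi\chi$ by dominated convergence, and $W$ does not affect it because $W$ is compact. The rest of (Q2) is (6.1). Hence Sec. 4 and Step 1 of Prop. 3.2 apply unchanged.

In Step 2 of Prop. 3.2, replace $Q_K$ by
$$I_K\chi_K\Pi\chi_KI_K+I_{\sqrt K}WI_{\sqrt K},\qquad\chi_K=I_K\chi.$$
This changes the operator by less than any power of $1/K$. The first summand is applied by FFTs on the same grid. The second is a matrix with $O(K^d)$ entries in the Fourier basis. The bounds on size, depth and error are therefore the same. □

## 7 Conclusions and further directions

For a standard affine-parametric diffusion problem, the optimal uniform rates of sparse polynomials, shallow networks and deep networks stand in the ratio $1:3/2:2$. This holds in every space dimension and for every decay exponent $\alpha>1$. The response surface is holomorphic, and the shallow lower bound covers analytic activations. The advantage of depth is therefore unrelated to a lack of smoothness in the target or the activation. It comes from the convolution structure of the Taylor terms, which a bound in terms of $\ell^p$-summability does not record.

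Several questions remain open. For one hidden layer with arbitrary activations and weights, we have only located the exponent in $[3s/2,\,3s/2+1/4]$. We do not know whether $s_L$ is optimal for $2\le L<2+1/(2s-1)$. In the setting of Sec. 6 we have not shown that polynomials and shallow networks attain their bounds. We have not treated other expansion systems, or data for which boundary effects make the linear Taylor term dominant. Finally, the results concern expression rates only, and it remains to be seen whether training from samples can realize the doubled rate.
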